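# Safe Policy Selection: The Minimax Rate and the Exact Cost of Each Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy of unknown risk can be tested only as often as the evidence already collected allows. We determine how many episodes are needed to select among $K$ candidates with fixed scores when every episode must respect a risk limit $\beta$. With comparison margin $\eta$, fallback slack $s$ and failure probability $\delta$, the minimax cost is, up to universal constants,

$$K\Big(\frac{\beta}{\eta^2}+\frac{\beta}{s\eta}\Big)\log\frac1\delta+\frac1s\log\frac1\beta\,\log\frac K\delta .$$

This improves both the known upper bound and the known lower bound. We also find the optimal coefficient of $\log(1/\delta)$ on every instance as $\delta\to0$. It is the value of a minimum-time problem, which we solve in closed form for a broad class of libraries. Procedures that combine separate risk bounds for each policy, including JACE, can exceed this optimum by a factor approaching $\sqrt K$.

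## 1 Introduction

Testing a library of controllers involves a circular difficulty. Running a candidate often is justified only by data, and data come only from running it. A known-safe baseline breaks the circle, because candidate episodes can be diluted with baseline episodes until the risk is better understood.

Qiao et al. [1] formalized this problem and proposed Joint Anytime Certification and Exploration (JACE). Their main theorem bounds its expected completion cost. Together with their lower bound, it places the worst-case cost, up to constants, between

$$K\Big(\frac{\beta}{\eta^2}+\frac{\beta}{s\eta}\Big)\log\frac1\delta
\quad\text{and}\quad
K\Big(\frac{\beta}{\eta^2}+\frac{\beta}{s\eta}\log\frac1\eta\Big)\log\frac{K}{\delta\eta}. \tag{1}$$

Their analysis does not determine the optimal cost of an individual instance.

Neither side of (1) is the minimax rate. The upper bound pays separately for learning how often each candidate may be run. Safety concerns only the mixture being sampled, so this cost can be shared. The lower bound omits the time needed to raise exposure from its initial level. Each of the $K$ candidates can cause a violation during that period, which forces a $\log K$ that is unnecessary elsewhere.

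**Contributions.**

(1) *A smaller cost bound on every instance.* We introduce Pooled Allocation, Certification and Elimination (PACE). For $\beta\le1/2$, its bound is never larger than that of [1, Theorem 4.1], up to a universal constant. It removes $\log K$ from the evidence cost and replaces a sum of uncertainty costs by their Euclidean norm (Theorem 4.1).

(2) *The minimax rate.* A new lower bound matches PACE up to universal constants, with no logarithmic gap (Theorem 4.2 and Corollary 4.3).

(3) *The exact asymptotic cost.* We identify the characteristic time of every instance and attain it with one procedure that is also minimax optimal (Theorem 5.1). A closed form (Theorem 5.2) shows that JACE itself can lose a factor approaching $\sqrt K$ (Corollary 5.3).

## 2 Problem Setup

We use the model of [1]. Policies $0,\dots,K$ have known utilities $u_j$ and unknown risks $p_j$. Executing policy $j$ reveals the next entry of an independent stream of Bernoulli$(p_j)$ catastrophe indicators, and nothing else. Policy $0$ is the baseline and the others are candidates. For known $0\le\beta_0<\beta<1$, the set of instances is $\mathcal P=[0,\beta_0]\times[0,1]^K$. Fix $0<\eta<\beta$ and $0<\delta\le1/4$, and put

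$$s=\beta-\beta_0,\qquad \theta=\beta-\eta,\qquad L=\log(1/\delta).$$

In round $t$, a procedure chooses a probability vector $w_t$ from the history $\mathcal F_{t-1}$ and executes a policy drawn from $w_t$. The history may include an independent random seed. After $T$ episodes, baseline episodes included, the procedure stops and returns a policy $d$. The output is *correct for $p$* if $p_d\le\beta$ and

$$u_d\ge u_\eta:=\max\big(\{u_0\}\cup\{u_j:j\ge1,\ p_j\le\theta\}\big).$$

**Definition 2.1 (Validity).** A run is *successful* if $T<\infty$, $w_t\cdot p\le\beta$ for all $t\le T$, and $d$ is correct for $p$. A procedure is *$\delta$-valid* if, for every $p\in\mathcal P$, its run is successful with probability at least $1-\delta$.

Recommending the baseline until time $T$ also gives the deployment safety required in [1]. We write $\mathrm{kl}$ for the Bernoulli divergence. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

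## 3 Pooled Allocation, Certification and Elimination

Let $I_+=\{j\ge1:u_j>u_0\}$ and $K_+=|I_+|$. If $K_+=0$, return the baseline. Otherwise PACE proceeds in stages $k=0,1,\dots$ on nested pools $A_k\subseteq I_+$ of sizes $m_k$. Define

$$\varepsilon_k=2^{-k},\qquad k_0=\min\{k\ge0:\varepsilon_k\le8\beta\},\qquad k_1=\min\{k\ge0:\varepsilon_k\le\eta/4\},$$

$$r_k=1+\min\{(k-k_0)_+,|k-k_1|\},\qquad L_k=\log\frac{300r_k^2}{\delta},\qquad a_k=\frac{\beta+\varepsilon_k}{\varepsilon_k^2},\qquad n_k=\lceil5a_kL_k\rceil .$$

### 3.1 Pooled risk bounds

Stage $k$ makes $N_k=m_kn_k$ *draws*. Draw $i$ uses an upper bound $U_i$ on the mean risk $\mu_k$ of the pool. It spreads the weight

$$\alpha_i=\frac{s}{\max\{U_i,\beta\}-\beta_0} \tag{2}$$

uniformly over $A_k$, gives the rest to the baseline, and repeats until a candidate is executed. These episodes are safe when $U_i\ge\mu_k$. Their expected number is $1+(U_i-\beta)_+/s$.

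The bound $U_i$ has two components. The first carries information between stages. Set $\Lambda=\log(2K_+/\delta)$ and $b_0=1$. For $k\ge1$, let $\nu$ and $Y$ count the draws and their catastrophes over all stages before $k$ whose pool equals $A_{k-1}$. Put

$$b_k=\min\Big\{1,\ \frac{m_{k-1}}{m_k}\cdot\frac{2(Y+\Lambda)}{\nu}\Big\}. \tag{3}$$

The second component uses the current stage. Set $L_0'=L_0$ and $L_k'=L_k+(k_0-k)_+$ for $k\ge1$. For $i\ge2$, let $h$ be the largest power of two below $i$. Let $\bar x_h$ be the catastrophe frequency in the first $h$ draws, and $\lambda_h=L_k'+\log(N_k/h)$. Then

$$U_1=b_k,\qquad U_i=\min\Big\{b_k,\ \bar x_h+\sqrt{2\bar x_h\lambda_h/h}+2\lambda_h/h\Big\}. \tag{4}$$

### 3.2 Elimination and stopping

Stage $k$ compares risks with $\theta_k=\theta+2\sum_{k_1\le i<k}\varepsilon_i$. Thus $\theta_k=\theta$ for $k\le k_1$, and $\theta_k+4\varepsilon_k\le\beta$ for $k\ge k_1$. If draw $i$ executes $J_i$ and observes $X_i$, set

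$$D_j=\frac1{n_k}\sum_{i\le N_k}\mathbf 1\{J_i=j\}(X_i-\theta_k).$$

Candidate $j$ is *high* if $D_j>\varepsilon_k$. Otherwise it is *low* if $k\ge k_1$, or if $k\ge k_0$ and $D_j<-\varepsilon_k$. The remaining candidates are *undecided*.

**Algorithm 1: PACE.** Start with $A_0=I_+$ and $d=0$. For $k=0,1,\dots$:

1. If $A_k$ is empty, return $d$.
2. Make $N_k$ draws using (2)–(4), and label the candidates.
3. Discard the high candidates and keep the undecided ones.
4. If $m_k\ge16$, also keep the $\lfloor m_k/16\rfloor+1$ low candidates of largest utility, or all of them if there are fewer.
5. If $m_k<16$, keep no low candidate. Replace $d$ by a policy of largest utility among $d$ and the low candidates.
6. Let $A_{k+1}$ consist of the candidates kept.

Step 4 adapts median elimination [2]. It needs most labels to be right, which avoids a union bound over candidates.

**Theorem 3.1 (Validity).** *PACE is $\delta$-valid.*

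The proof is in Appendix A.2.

## 4 The Cost of Pooled Search

For $j\in I_+$, define $g_j=\max\{\beta-p_j,\,p_j-\theta\}\ge\eta/2$, $H_j=\beta+g_j$, $R_j=H_j/g_j^2$ and

$$\ell_j=L+\log\log\big(8\min\{g_j/\eta,\ H_j/g_j\}\big).$$

**Theorem 4.1 (Expected cost).** *For every $p\in\mathcal P$, with sums over $I_+$, PACE satisfies*

$$\mathbb E_pT\lesssim\sum_j\ell_jR_j+\frac1s\Bigg[\sum_j\ell_jR_j|p_j-\beta|+\Big(\sum_j\frac{\ell_j^2H_j^2}{g_j^2}\Big)^{1/2}+\log\frac{K_+}{\delta}\,\log\Big(e\sum_jR_j\Big)\Bigg]. \tag{5}$$

*The expectation includes unsuccessful runs.*

The proof is in Appendix A.3.

**Comparison with JACE.** For $\beta\le1/2$, our $g_j,H_j,R_j$ agree with those of [1] up to constants. Theorem 4.1 of [1] gives a bound of order

$$\Lambda_{\rm J}\Big[\sum_jR_j+\frac1s\sum_j\Big(\frac{H_j}{g_j}+\log(eR_j)\Big)\Big],\qquad \Lambda_{\rm J}\ge\log\frac K{\delta\eta}.$$

This dominates (5), because $\ell_j\lesssim\Lambda_{\rm J}$, $|p_j-\beta|\le g_j$ and $R_j\ge1$. When all candidate risks equal $\beta$, the polynomial part of the waiting cost falls from $K_+\beta/(s\eta)$ to $\sqrt{K_+}\,\beta/(s\eta)$.

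### 4.1 A lower bound with no logarithmic gap

Is the last term of (5) necessary? The next result shows that it is in the worst case, including its dependence on $K$. Write

$$\mathfrak M=K\Big(\frac{\beta}{\eta^2}+\frac{\beta}{s\eta}\Big)\log\frac1\delta+\frac1s\log\frac1\beta\,\log\frac K\delta .$$

**Theorem 4.2 (Worst-case lower bound).** *Let $\beta\le1/2$, $\eta\le\beta/2$, and $u_j>u_0$ for all $j\ge1$. Every $\delta$-valid procedure satisfies $\sup_{p\in\mathcal P}\mathbb E_pT\gtrsim\mathfrak M$.*

The first term of $\mathfrak M$ is the lower bound of [1]. For the second, we hide each candidate's risk at a random one of order $\log(1/\beta)$ dyadic scales. A procedure that spends about $x/s$ episodes per scale overexposes a given candidate with probability $e^{-O(x)}$. These failures can be made disjoint across candidates, so $x\gtrsim\log(K/\delta)$.

**Corollary 4.3 (Minimax rate).** *Under the conditions of Theorem 4.2, the infimum of $\sup_p\mathbb E_pT$ over $\delta$-valid procedures is $\asymp\mathfrak M$. PACE attains this rate.*

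Both results are proved in Appendix A.4.

## 5 The Exact Cost of an Instance

We now fix the instance, with arbitrary utilities, and let $\delta\to0$. Measure sample counts $n\in\mathbb R_+^{K+1}$ in units of $L$. With $0\cdot\infty=0$, put

$$|n|=\sum_jn_j,\qquad I_p(n,q)=\sum_{j=0}^Kn_j\,\mathrm{kl}(p_j,q_j),\qquad \mathcal C_p(n)=\{q\in\mathcal P:I_p(n,q)\le1\}.$$

The set $\mathcal C_p(n)$ contains the instances that cannot yet be excluded. A *plan* is a finite coordinatewise nondecreasing sequence $0=n^0,\dots,n^M$ whose steps $v^i=n^i-n^{i-1}$ satisfy

$$v^i\cdot q\le\beta|v^i|\qquad\text{for all }q\in\mathcal C_p(n^{i-1}). \tag{6}$$

Let $\mathcal D(p)$ be the nonempty set of outputs $d$ that are correct for $p$ and have $p_d<\beta$. The evidence required for $d$ is the vector $e^d$ with entries

- $e^d_j=1/\mathrm{kl}(p_j,\theta)$ for candidates with $u_j>u_d$;
- $e^d_d=1/\mathrm{kl}(p_d,\beta)$ if $d\ne0$;
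- zero elsewhere.

Define

$$T^*(p)=\inf\{|n^M|:\ (n^i)\text{ is a plan and }n^M\ge e^d\text{ for some }d\in\mathcal D(p)\}.$$

Plans may sample a low-risk policy solely to gain slack.

**Theorem 5.1 (Characteristic time).**

*(a) For every family of $\delta$-valid procedures, every $p\in\mathcal P$ and every $a<T^*(p)$, we have $\mathbb P_p(T\le aL)\to0$ as $\delta\to0$.*

*(b) One family of $\delta$-valid procedures satisfies $\mathbb E_pT/L\to T^*(p)$ for all $p\in\mathcal P$. Under the conditions of Theorem 4.2, it also satisfies $\sup_p\mathbb E_pT\lesssim\mathfrak M$ at every $\delta$.*

Appendix A.5 gives the proof and the procedure. It runs a short pilot, follows a plan while checking a joint confidence set, and calls PACE if a check fails.

### 5.1 A closed form

For $p_j<1$, define $Q_j:[0,\infty)\to(p_j,1]$ and the function $\Phi$ by

$$\int_{Q_j(z)}^1\frac{dy}{\mathrm{kl}(p_j,y)}=z,\qquad \Phi(n)=\min_{z\ge0}\Big\{z+\sum_{j\ge1}n_j\big(Q_j(z)-\beta_0\big)\Big\}.$$

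The integral diverges as its lower limit decreases to $p_j$, so $Q_j$ is well defined.

**Theorem 5.2 (Solution of the planning problem).** *Suppose $p_0=\beta_0\le p_j<1$ for all $j\ge1$. If no candidate risk lies in $(\theta,\beta)$, then*

$$T^*(p)=\frac1s\min_{d\in\mathcal D(p)}\Phi(e^d). \tag{7}$$

*Without this last condition, $T^*(p)$ lies between $\min_{d\in\mathcal D(p)}\max\{\Phi(e^d)/s,|e^d|\}$ and twice that value.*

The proof is in Appendix A.6. The counts attaining (7) follow curves $n_j(z)=c_j/\mathrm{kl}(p_j,Q_j(z))$, so all required candidates are sampled together from the start.

### 5.2 The cost of separate certificates

Call a procedure *policy-wise* if it maintains predictable vectors $U_t$ such that $w_t\cdot U_t\le\beta$ and, for every $q\in\mathcal P$,

$$\mathbb P_q(U_t\ge q\text{ for all }t\le T)\ge1-\delta.$$

JACE is policy-wise under any priority rule. Let $\mathbf 1_j$ denote the $j$th unit vector.

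**Corollary 5.3 (Separation).** *Let $p_0=\beta_0$, and let $p_j=\beta$ and $u_j>u_0$ for all $j\ge1$. Put $n_*=1/\mathrm{kl}(\beta,\theta)$ and $F(n)=\int_\beta^1\min\{n,1/\mathrm{kl}(\beta,y)\}\,dy$. Then*

$$T^*(p)=Kn_*+F(Kn_*)/s,$$

*whereas every family of $\delta$-valid policy-wise procedures has*

$$\liminf_{\delta\to0}\mathbb E_pT/L\ge Kn_*+KF(n_*)/s.$$

*With $\beta$ and $K$ fixed, the ratio of the second expression to the first tends to $\sqrt K$ as $s\to0$ and then $\eta\to0$.*

The proof is in Appendix A.7.

## 6 Related Work

**Safe selection and collection.** The model and the split between evidence and waiting come from [1]. That paper's JACE-MS procedure already certifies the mean risk of a group, for the different task of finding any safe candidate. We borrow this idea and carry the certificate across nested pools. Baseline mixing appears in stage-wise constrained bandits [3], and joint confidence sets are standard in safe linear bandits [4]. Safe best-arm identification [5, 6] constrains exploration under different observation models.

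**Elimination and stopping.** Our selection rule combines median elimination [2] with dyadic gap scales [7], and (4) uses the usual doubling construction of time-uniform bounds [8]. Two-threshold existence testing [9] and 1-identification [10] place no safety constraint on sampling.

**Characteristic times.** Asymptotically optimal sequential design goes back to Chernoff [11], and the use of a short pilot to Kiefer and Sacks [12]. Bandit characteristic times optimize a fixed allocation [13, 14], including when unknown constraints apply to the recommendation [15]. Here the permitted allocations change with the evidence, so the optimization is over paths. Our lower bounds use change of measure [16] stopped before the first action that is unsafe under an alternative, as in [1, 17]. The proof of Theorem 5.2 follows the verification method of optimal control.

## 7 Conclusion

Certifying the sampled mixture lets candidates share the cost of raising exposure. In the worst case, the initial increase takes order $s^{-1}\log(1/\beta)\log(K/\delta)$ episodes, and the remaining cost carries only the logarithm $\log(1/\delta)$. On a fixed instance, the leading constant is the length of the shortest safe plan.

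**Limitations and open questions.** We report no experiments and have not optimized the constants in PACE. The minimax result assumes $\beta\le1/2$ and $\eta\le\beta/2$, which covers the range of the lower bound in [1]. Instance optimality is asymptotic, and we do not claim that its planning step is computationally efficient. Outside the conditions of (7), we do not have a general closed form for $T^*$.

## A Proofs

### A.1 Labels and pool sizes

Given the history at the start of stage $k$, the pairs $(J_i,X_i)$ are i.i.d. with $J_i$ uniform on $A_k$. The weights $\alpha_i$ affect only the waiting times. Write $\Delta_j=p_j-\theta_k$, and call $j\in A_k$ *accurate* if

$$|D_j-\Delta_j|<\max\{\varepsilon_k,|\Delta_j|/2\}.$$

**Lemma A.1 (Labels).** *Given the start of stage $k$, each candidate is inaccurate with probability at most $2e^{-L_k}\le1/600$. For an accurate candidate:*

1. *If $\Delta_j\le0$, it is not high.*
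2. *If $|\Delta_j|\ge2\varepsilon_k$, then $|D_j|>\varepsilon_k$ and $D_j$ has the sign of $\Delta_j$.*
3. *If it is low, then $p_j\le\theta_{k+1}$.*

*Proof.* Each summand of $n_kD_j$ lies in an interval of length one and has mean $\Delta_j/m_k$. Its second moment is

$$\frac{\theta_k(1-\theta_k)+(1-2\theta_k)\Delta_j}{m_k}\le\frac{\beta+|\Delta_j|}{m_k}.$$

With $x=\max\{\varepsilon_k,|\Delta_j|/2\}$, Bernstein's inequality bounds the failure probability by

$$2\exp\Big(-\frac{n_kx^2}{2(\beta+|\Delta_j|+x/3)}\Big)\le2\exp\Big(-\frac{n_kx^2}{5(\beta+x)}\Big)\le2e^{-L_k}.$$

Claims 1 and 2 follow from the definition of accuracy. For $k\ge k_1$, claim 3 follows from claim 2. For $k<k_1$, accuracy and $D_j<-\varepsilon_k$ force $\Delta_j<0$. □

Define

$$\kappa_j=\min\{k:\varepsilon_k\le g_j/8\},\qquad \pi_{jk}=7^{-(k-\kappa_j)_+},\qquad \Xi_k=\sum_{j\in A_k}(p_j-\beta)_+ .$$

Pools after termination are empty.

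**Lemma A.2 (Pool sizes).** *$\mathbb Em_k\le2\sum_j\pi_{jk}$ and $\mathbb E\,\Xi_k\le\sum_j(p_j-\beta)_+\pi_{jk}$.*

*Proof.* We first show that, for $k\ge\kappa_j$, an accurate $j$ is not undecided, and is high if $p_j>\beta$.

For $k\ge k_1$, no candidate is undecided, and $p_j>\beta$ gives $\Delta_j>4\varepsilon_k$. For $k<k_1$, we have $|\Delta_j|\ge g_j-\eta\ge4\varepsilon_k$, so Lemma A.1(2) applies. If also $k<k_0$, then $|\Delta_j|>32\beta$, which forces $\Delta_j>0$ and a high label.

An unsafe $j$ therefore survives each stage $k\ge\kappa_j$ with conditional probability at most $1/600$. This gives the second bound.

At most $m_k/8$ low candidates are kept. Hence

$$\mathbb Em_{k+1}\le\big(\tfrac18+\tfrac1{600}\big)\mathbb Em_k+\#\{j:\kappa_j>k\}\le\tfrac17\mathbb Em_k+\#\{j:\kappa_j>k\}.$$

The first bound follows by induction. □

In particular, PACE stops almost surely.

### A.2 Proof of Theorem 3.1

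We use $\sum_{k\ge k_0}r_k^{-2}<4$ and $L_k=L_0=\log(300/\delta)$ for $k\le k_0$.

**Collection safety.** There are at most $K_+$ distinct nonempty pools, and each is determined before its first draw. Consider one with mean $\mu$, and let $Y_i$ count the catastrophes in its first $i$ draws. Since $\mathbb Ee^{-X}\le e^{-\mu/2}$, the process $\exp(i\mu/2-Y_i)$ is a supermartingale. By Ville's inequality, $i\mu\le2(Y_i+\Lambda)$ for all pools and all $i$, except with probability $K_+e^{-\Lambda}=\delta/2$. Nesting gives $m_k\mu_k\le m_{k-1}\mu_{k-1}$, so $b_k\ge\mu_k$ on this event.

The Chernoff lower tail gives $\bar x_h\ge\mu_k-\sqrt{2\mu_k\lambda_h/h}$, except with probability $e^{-\lambda_h}$. Solving for $\mu_k$ shows that the second entry of the minimum in (4) is then at least $\mu_k$. Summing over powers of two $h\le N_k$ gives failure probability at most $2e^{-L_k'}$ in stage $k$. The total is at most $4\delta/300$ over $k<k_0$ and $8\delta/300$ over $k\ge k_0$. Outside these events, every episode is safe.

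**Correct output.** A *witness* in stage $k$ is a candidate $j\in A_k$ with $p_j\le\theta_k$ and $u_j\ge u_\eta$. When there are several, we follow the one of smallest index.

For $k\ge k_0$, we exclude two events: the witness is inaccurate, or more than $m_k/16$ candidates are inaccurate. By Lemma A.1 and Markov's inequality, their probabilities sum to at most $34e^{-L_k}$. The total over these stages is at most $136\delta/300$.

For $k<k_0$, we exclude the event that the witness is high. This requires more than $n_k\varepsilon_k\ge L_0$ catastrophes from a binomial count of mean at most $n_k\beta$. Since $\varepsilon_k>8\beta\,2^{k_0-1-k}$ and $e^2<8$, its probability is at most

$$(e\beta/\varepsilon_k)^{n_k\varepsilon_k}\le e^{-L_0}2^{-(k_0-1-k)}.$$

These probabilities sum to at most $2\delta/300$. All exclusions, including those for safety, total at most $\delta$.

On the remaining event, every update of $d$ uses an accurate low candidate, so $p_d\le\beta$ throughout. We claim that at the start of each stage, either $u_d\ge u_\eta$ or a witness exists. This holds initially, and $u_d$ never decreases. A witness is never high, and it remains a witness if it is kept. Suppose it is low and is dropped.

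- If $m_k<16$, the update gives $u_d\ge u_\eta$.
- If $m_k\ge16$, then $\lfloor m_k/16\rfloor+1$ low candidates of at least its utility are kept. One of them is accurate, and is a witness in stage $k+1$ by Lemma A.1(3).

At termination the pool is empty, so $u_d\ge u_\eta$. □

### A.3 Proof of Theorem 4.1

Let $\Gamma_k$ be the conditional expectation of $\sum_{i\le N_k}(U_i-\beta)_+$ given the start of stage $k$. Then

$$\mathbb ET=\sum_k\mathbb E\big[n_km_k+\Gamma_k/s\big].$$

Let $Z\ge0$ be the supremum of $Y_i-2i\mu$ over all distinct pools and all $i\ge0$. Each process $\exp(Y_i-2i\mu)$ is a supermartingale. Thus $\mathbb P(Z>z)\le K_+e^{-z}$ and $\mathbb E(\Lambda+Z)^2\lesssim\Lambda^2$.

**Lemma A.3 (Waiting in one stage).** *We have $\Gamma_0\lesssim n_0\Xi_0+L\sqrt{K_+}$. For $k\ge1$,*

$$\Gamma_k\lesssim n_k\Xi_{k-1}+\sqrt{\beta n_kL_k'm_{k-1}}+(\Lambda+Z)\mathbf 1\{m_k>0\}.$$

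*Proof.* Assume $m_k>0$ and put $S_k=m_k\mu_k$. For $k\ge1$, equation (3) and $\nu\ge m_{k-1}n_{k-1}$ give $b_k\le b'+b''$, where

$$b'=\frac{4S_{k-1}}{m_k},\qquad b''=\frac{2(\Lambda+Z)}{m_kn_{k-1}}.$$

Since $n_k\lesssim n_{k-1}$, we obtain a first bound:

$$\Gamma_k\le N_kb_k\lesssim n_kS_{k-1}+\Lambda+Z. \tag{8}$$

For a second bound, (4) gives, for $i\ge2$,

$$(U_i-\beta)_+\le(\mu_k-\beta)_++|\bar x_h-\mu_k|+\sqrt{2\bar x_h\lambda_h/h}+\min\{b_k,2\lambda_h/h\}.$$

The two middle terms have total conditional expectation at most $3\sqrt{\mu_k\lambda_h/h}$. For the last, use $\min\{b_k,v\}\le b''+\sqrt{b'v}$. Taking $v=1$ also covers the first draw. Each $h$ serves at most $h$ draws, so

$$\sum_{i\ge2}\sqrt{\lambda_h/h}\le\sum_{h}\sqrt{h\lambda_h}\lesssim\sqrt{N_kL_k'}.$$

Together with $N_k(\mu_k-\beta)_+\le n_k\Xi_k$ and $\mu_k\le b'$, this yields

$$\Gamma_k\lesssim n_k\Xi_k+\sqrt{n_kL_k'S_{k-1}}+\Lambda+Z. \tag{9}$$

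Now $S_{k-1}\le\beta m_{k-1}+\Xi_{k-1}$ and $\Xi_k\le\Xi_{k-1}$. Apply (8) when $\Xi_{k-1}\ge\beta m_{k-1}$, and (9) otherwise.

For $k=0$, repeat the derivation of (9) with $b'=1$ and $b''=0$, using $N_0\lesssim K_+L$. □

*Proof of Theorem 4.1.* We have $g_j/16<\varepsilon_{\kappa_j}\le g_j/8$, so $a_{\kappa_j}\lesssim R_j$. Also

$$2^{\kappa_j-k_0}\le128\beta/g_j,\qquad 2^{k_1-\kappa_j}\le g_j/\eta,\qquad \kappa_j\le k_1+2,$$

so $L_{\kappa_j}\lesssim\ell_j$.

The ratio $a_{k+1}/a_k$ lies in $[2,4]$. Since $L_k\ge\log1200$ and $|L_{k+1}-L_k|\le\log4$, the ratio $L_{k+1}/L_k$ lies in $[1/1.2,\,1.2]$. Both $1.44/2$ and $5.76/7$ are below $5/6$. Therefore, for $r\in\{1,2\}$,

$$a_kL_k^r\,\pi_{jk}\lesssim R_j\ell_j^r\,(5/6)^{|k-\kappa_j|}. \tag{10}$$

The same holds with $\pi_{j,k-1}\le7\pi_{jk}$ in place of $\pi_{jk}$.

**Linear terms.** Lemma A.2 and (10) give

$$\sum_kn_k\mathbb Em_k\lesssim\sum_j\ell_jR_j,\qquad n_0\Xi_0+\sum_{k\ge1}n_k\mathbb E\,\Xi_{k-1}\lesssim\sum_j\ell_jR_j(p_j-\beta)_+ .$$

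**Square-root terms.** Put $v_j=\ell_jH_j/g_j\ge L$. For $1\le k<k_0$,

$$\beta n_kL_k'm_{k-1}\lesssim K_+L^2(1+k_0-k)2^{-(k_0-k)}.$$

These stages and stage $0$ contribute $\lesssim L\sqrt{K_+}\le(\sum_jv_j^2)^{1/2}$.

In the other stages $L_k'=L_k$. By Jensen's inequality, Lemma A.2, (10) and $\beta\le H_j$, their contribution is at most a constant times

$$\sum_k\Big(\sum_jv_j^2(5/6)^{|k-\kappa_j|}\Big)^{1/2}.$$

Split the inner sum using subadditivity of the square root. Candidates with $g_j\le2\eta$ have $\kappa_j\in[k_1,k_1+2]$, and together contribute $\lesssim(\sum_jv_j^2)^{1/2}$. Each other candidate contributes $\lesssim v_j=\ell_jR_jg_j\le2\ell_jR_j|p_j-\beta|$, because $|p_j-\beta|\ge g_j-\eta$.

**Remaining term.** Let $\kappa=\max_j\kappa_j$. Lemma A.2 gives $\mathbb P(m_k>0)\le\min\{1,2K_+7^{\kappa-k}\}$. By Cauchy–Schwarz,

$$\sum_k\mathbb E\big[(\Lambda+Z)\mathbf 1\{m_k>0\}\big]\lesssim\Lambda(1+\kappa+\log K_+)\lesssim\Lambda\log\Big(e\sum_jR_j\Big).$$

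The last step uses $R_j\ge1/g_j\ge1$. Adding the three parts proves (5). □

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

Let $\bar T=\sup_p\mathbb E_pT$, which we may assume finite. All instances below have $p_0=\beta_0$. Write $N_j(t)$ for the number of executions of $j$ in the first $t$ episodes.

**The first term.** We recall the argument of [1]. Let every candidate risk in $p$ be $\beta+\eta$, and let $p^j$ change $p_j$ to $\theta$. Let $S$ count the episodes before the procedure first stops or proposes total candidate weight above $s/(s+\eta)$. The event $E=\{S=T<\infty,\ d=0\}$ has probability at least $1-\delta$ under $p$ and at most $\delta$ under $p^j$. The stopped change-of-measure inequality [16, Lemma 1] gives

$$\mathbb E_pN_j(S)\,\mathrm{kl}(\beta+\eta,\theta)\ge\mathrm{kl}\big(\mathbb P_p(E),\mathbb P_{p^j}(E)\big)\ge\mathrm{kl}(1-\delta,\delta)\ge L/4.$$

Moreover, $\mathrm{kl}(\beta+\eta,\theta)\le4\eta^2/[\theta(1-\theta)]\le16\eta^2/\beta$ and $\sum_{j\ge1}\mathbb E_pN_j(S)\le\bar Ts/(s+\eta)$. Hence

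$$\bar T\ge\frac{KL}{64}\Big(\frac\beta{\eta^2}+\frac\beta{s\eta}\Big). \tag{11}$$

**The second term.** If $\beta>2^{-16}$ or $K>\beta^{-1/2}$, then $\log(1/\beta)\log(K/\delta)\lesssim KL$ and (11) suffices. Assume neither holds.

Let $M=\lfloor\frac12\log_2(1/\beta)\rfloor-3$, and consider the $M$ risks $2^{-i}$ with $4\le i\le M+3$. All exceed $2\beta$. Let $x$ be the largest integer power of two not exceeding $\frac1{10}\log(K/\delta)$. Then $x\ge1/8$, so $y_i=x2^i$ is an integer for $i\ge3$. Also

$$y:=y_{M+3}\le\frac{L(1+\log K)}{10\sqrt\beta}\le\frac L{100\beta}.$$

Call candidate $l$ *overexposed* in round $t$ if $w_{t,l}p_l>2s$. When all candidate risks are at least $2\beta$, this implies $w_t\cdot p\ge\beta_0+w_{t,l}p_l/2>\beta$. Let $V_j$ be the event that $j$ is overexposed in some round $t\le T$ while no other candidate is overexposed in rounds $1,\dots,t$. These events are disjoint, so on every such instance

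$$\sum_{j\ge1}\mathbb P_p(V_j)\le\delta. \tag{12}$$

Fix $j$, and fix the other candidate risks among the $M$ values. Let $\mathbb P_\circ$ denote the law with $p_j=2\beta$, and $\mathbb P_i$ the law with $p_j=2^{-i}$.

*Step 1: candidate $j$ is sampled often.* Let $G$ be the event that the run is successful for the instance $\mathbb P_\circ$ and $N_j(T)\ge y$. Put $a=\lfloor\log_4(1/\delta)\rfloor\ge L/3$.

Consider the event that the procedure returns $0$ after seeing fewer than $a$ catastrophes from $j$. It has probability at most $\delta$ when $p_j=\theta$. On it, the likelihood ratio of $\mathbb P_\circ$ to that instance is at most $(2\beta/\theta)^{a-1}\le1/(4\delta)$. Its $\mathbb P_\circ$-probability is therefore at most $1/4$.

By Markov's inequality, the first $y$ entries of stream $j$ contain at least $a$ catastrophes with probability at most $2\beta y/a\le0.06$. Every successful run returns $0$. Thus

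$$\mathbb P_\circ(G)\ge0.75-0.25-0.06=0.44.$$

*Step 2: low exposure takes time.* Let band $i$ consist of the rounds $t\le T$ with $y_{i-1}\le N_j(t-1)<y_i$, and let $T_i$ be their number. Let $B_i$ be the event that $N_j(T)\ge y_i$ and $w_{t,j}\le2s2^i$ throughout band $i$. Counting the executions of $j$ in those rounds of the band where $w_{t,j}\le2s2^i$ gives

$$x2^{i-1}\,\mathbb P_\circ(B_i)\le2s2^i\,\mathbb E_\circ T_i.$$

The bands are disjoint, so $\sum_i\mathbb P_\circ(B_i)\le4s\bar T/x$.

*Step 3: high exposure is unsafe under another instance.* Let $E_t\in\mathcal F_{t-1}$ be the event that the following hold:

- $t\le T$ is the first round with $w_{t,j}>2s2^i$;
- $N_j(t-1)<y_i$;
- no candidate other than $j$ is overexposed in rounds $1,\dots,t$.

The $E_t$ are disjoint. They cover $G\setminus B_i$, and each implies $V_j$ under $\mathbb P_i$. Since $2^{-i}>2\beta$, catastrophes only increase the likelihood ratio of $\mathbb P_i$ to $\mathbb P_\circ$. On $E_t$, this ratio at time $t-1$ is therefore at least $(1-2^{-i})^{y_i}\ge e^{-2x}$. Hence

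$$\mathbb P_i(V_j)\ge e^{-2x}\big(0.44-\mathbb P_\circ(B_i)\big).$$

*Step 4: averaging.* Draw all candidate risks independently and uniformly from the $M$ values. Averaging (12) and applying Steps 2 and 3 to each $j$ gives

$$\delta\ge Ke^{-2x}\Big(0.44-\frac{4s\bar T}{xM}\Big).$$

Here $Ke^{-2x}\ge\delta(K/\delta)^{4/5}\ge3\delta$, so the bracket is at most $1/3$. Therefore

$$\bar T\ge\frac{xM}{40s}\gtrsim\frac1s\log\frac1\beta\,\log\frac K\delta .$$

With (11), this proves Theorem 4.2. □

*Proof of Corollary 4.3.* If $g_j\ge\beta$, then $H_j/g_j\le2$ and $\ell_j\lesssim L$. Otherwise

$$\ell_jH_j/g_j\le2\beta\,[L+\log\log(8g_j/\eta)]/g_j.$$

In both cases $\ell_jH_j/g_j\lesssim L\beta/\eta$, and so $\ell_jR_j\lesssim L\beta/\eta^2$. All terms of (5) except the last are thus bounded by a constant times the first term of $\mathfrak M$. For the last, use

$$\log\Big(e\sum_jR_j\Big)\lesssim\log\frac1\beta+\log\frac{eK\beta}{\eta},\qquad \log\frac K\delta\,\log\frac{eK\beta}\eta\lesssim KL\frac\beta\eta .\qquad\square$$

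### A.5 Proof of Theorem 5.1

**Part (a).** Suppose $a>0$ and $\mathbb P_p(T\le aL)$ does not tend to zero. We show that $T^*(p)\le a$.

Fix $\epsilon\in(0,1/3)$. Choose $\beta'\in(\beta,1)$ with $a|\mathrm{kl}(p_j,\beta')-\mathrm{kl}(p_j,\beta)|\le\epsilon$ for all $j\ge1$. Take a finite product grid $\mathcal G\subset\mathcal P$ with these properties:

- It contains $p$, and each candidate coordinate can equal $\theta$ or $\beta'$.
- All divergences $\mathrm{kl}(p_j,q_j)$ with $q\in\mathcal G$ are finite.
- Every $q\in\mathcal P$ has a point $\tilde q\in\mathcal G$ with $\|\tilde q-q\|_\infty\le\epsilon$ and each $\tilde q_j$ between $p_j$ and $q_j$.

For $q\in\mathcal G$, let $\sigma_q$ be the first $t\ge0$ at which the procedure stops with an output incorrect for $q$, or continues with $w_{t+1}\cdot q>\beta$. Validity gives $\mathbb P_q(\sigma_q<\infty)\le\delta$. If $Z_t^q$ is the log-likelihood ratio of $p$ to $q$, then

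$$\mathbb P_p\big(\sigma_q<\infty,\ Z^q_{\sigma_q}\le(1-\epsilon)L\big)\le e^{(1-\epsilon)L}\delta=\delta^\epsilon.$$

Put $W_t=\sum_{r\le t}w_r$. Under $p$, the process $Z_t^q-I_p(W_t,q)$, stopped at $T$, is a martingale with bounded increments. By Kolmogorov's inequality, its maximum over $t\le aL$ is at most $\epsilon L$ with probability tending to one. For some small $\delta$ there is therefore a run with $T\le aL$ on which

$$I_p(W_t,q)\le(1-2\epsilon)L\ \Longrightarrow\ \sigma_q>t\qquad(q\in\mathcal G,\ t\le T). \tag{13}$$

On this run, define

$$n^t=\frac{W_t+(t\epsilon/s)\mathbf 1_0}{(1-3\epsilon)L},\qquad 0\le t\le T.$$

If $q\in\mathcal C_p(n^{t-1})$, then $I_p(W_{t-1},\tilde q)\le(1-3\epsilon)L$. By (13), $w_t\cdot\tilde q\le\beta$, and so $w_t\cdot q\le\beta+\epsilon$. The extra baseline mass cancels this excess, because $q_0-\beta\le-s$. Thus $(n^t)$ is a plan.

Now apply (13) at $t=T$. Taking $q=p$ shows that $d$ is correct for $p$. Changing a candidate with $u_j>u_d$ to $\theta$ gives $W_{T,j}\mathrm{kl}(p_j,\theta)>(1-2\epsilon)L$. If $d\ne0$, changing $p_d$ to $\beta'$ and using $W_{T,d}\le aL$ gives $W_{T,d}\mathrm{kl}(p_d,\beta)>(1-3\epsilon)L$. Hence $d\in\mathcal D(p)$ and $n^T\ge e^d$. It follows that

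$$T^*(p)\le|n^T|\le\frac{a(1+\epsilon/s)}{1-3\epsilon}.$$

Let $\epsilon\to0$.

**Part (b): the procedure.** Put $A=1+\sup_pT^*(p)$. It is finite by part (a) and Theorem 4.1. After $t$ episodes with counts $N$ and empirical risks $\bar p$, define the confidence set

$$\mathcal C^{\rm obs}=\{q\in\mathcal P:I_{\bar p}(N,q)\le\log(2/\delta)+(K+1)\log(t+1)\}.$$

Unsampled policies have empirical risk zero. The procedure has four steps.

1. Run $\lceil L^{2/3}\rceil$ episodes with weight $s/K$ on each candidate and $1-s$ on the baseline. Let $\hat p$ be the empirical risks.
2. For a schedule of weights $w_1,\dots,w_m$ with partial sums $W_t$, put $\hat{\mathcal C}_t=\{q\in\mathcal P:I_{\hat p}(W_t,q)\le L+L^{4/5}\}$. Choose a shortest schedule with $m\le AL$ such that each $w_t$ is safe throughout $\hat{\mathcal C}_{t-1}$ and some $d$ is correct throughout $\hat{\mathcal C}_m$.
3. Follow the schedule. Before each episode, check that its weights are safe throughout the current $\mathcal C^{\rm obs}$. At the end, check that $d$ is correct throughout $\mathcal C^{\rm obs}$ and return it.
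4. If no schedule exists or a check fails, run PACE at level $\delta/2$ on fresh observations.

**Validity.** The pilot is safe on every instance. Mix the likelihood uniformly over $[0,1]^{K+1}$ and divide by the likelihood at $p$. This gives a nonnegative supermartingale under $p$, starting at one. Since

$$\int_0^1x^Y(1-x)^{n-Y}dx=\Big[(n+1)\binom nY\Big]^{-1}\ge\frac{\max_xx^Y(1-x)^{n-Y}}{n+1},$$

its logarithm is at least $I_{\bar p}(N,p)-(K+1)\log(t+1)$. By Ville's inequality, $p$ always lies in $\mathcal C^{\rm obs}$, except with probability $\delta/2$. Theorem 3.1 accounts for the other half.

**Cost.** Fix $p$. Constants in the rest of this argument may depend on the instance, but not on $\delta$. Put $\gamma=L^{-1/4}$. For some $c>0$, the following hold with probability tending to one.

- Every policy has at least $cL^{2/3}$ pilot observations.
- Every empirical risk based on at least $cL^{2/3}$ observations is within $\gamma$ of its mean. This follows from Hoeffding's inequality and a union bound over counts.
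- The executions of each policy during the schedule never fall more than $cL^{2/3}$ below $W_{t,j}$. This follows from Kolmogorov's inequality, since the variance is at most $AL$.

Work on this event. Counting the pilot, we then have $N\ge W_t$ throughout the schedule.

Let $x,y$ be within $\gamma$ of $p_j$, and equal to $p_j$ if $p_j\in\{0,1\}$. For large $L$ and all $q\in[0,1]$,

$$\mathrm{kl}(x,q)\le(1+C\gamma)\,\mathrm{kl}(y,q)+C\gamma. \tag{14}$$

Indeed, for interior $p_j$, the cross-entropy $-x\log q-(1-x)\log(1-q)$ is at most $1+C\gamma$ times its value at $y$. The two entropies differ by $O(\gamma)$.

For $q\in\mathcal C^{\rm obs}$, (14) gives $I_{\hat p}(W_t,q)\le L+O(L^{3/4})$. Thus $\mathcal C^{\rm obs}\subseteq\hat{\mathcal C}_t$ for large $L$, and no check fails.

It remains to exhibit a short schedule. Take $\epsilon>0$ with $(1+\epsilon)(T^*(p)+\epsilon)<A$. Take a plan with $n^M\ge e^d$ and $|n^M|\le T^*(p)+\epsilon$. Implement each nonzero step $v^i$ by $\lceil(1+\epsilon)L|v^i|\rceil$ rounds with weights $v^i/|v^i|$. Once $i$ steps are complete, $W_t\ge(1+\epsilon)Ln^i$. For $q\in\hat{\mathcal C}_t$, (14) then gives

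$$(1+\epsilon)L\,I_p(n^i,q)\le L+O(L^{4/5}),$$

so $I_p(n^i,q)<1$ for large $L$. By (6), all weights in the schedule meet the safety requirement. At the end $I_p(e^d,q)<1$, which forces $q_d<\beta$ and $q_j>\theta$ whenever $u_j>u_d$. Hence $d$ is correct throughout $\hat{\mathcal C}_m$.

The chosen schedule therefore has length at most $(1+\epsilon)(T^*(p)+\epsilon)L+M$ with probability tending to one. Its length is always at most $AL$. PACE is called with probability $o(1)$ and has conditional expected cost $O(L)$. Letting $\epsilon\to0$ gives $\limsup\mathbb E_pT/L\le T^*(p)$, and part (a) gives the matching lower limit.

Under the conditions of Theorem 4.2, part (a) and Corollary 4.3 imply $AL\lesssim\mathfrak M$. The pilot, the schedule and PACE then each have expected cost $\lesssim\mathfrak M$ on every instance. □

### A.6 Proof of Theorem 5.2

For $z>0$ we have $Q_j'(z)=-\mathrm{kl}(p_j,Q_j(z))$. If some candidate count is positive, the derivative of the objective defining $\Phi(n)$ increases from $-\infty$ to $1$. Its unique minimizer $z(n)>0$ satisfies

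$$\sum_{j\ge1}n_j\,\mathrm{kl}\big(p_j,Q_j(z(n))\big)=1. \tag{15}$$

If all candidate counts vanish, then $z(n)=0$ and $\Phi(n)=0$.

**Lower bound.** In both cases $q=(\beta_0,Q_1(z(n)),\dots,Q_K(z(n)))$ belongs to $\mathcal C_p(n)$, because $p_0=\beta_0$. For any plan step $v$ from $n$, evaluate the objective for $n+v$ at $z(n)$ and use (6):

$$\Phi(n+v)-\Phi(n)\le\sum_{j\ge1}v_j(q_j-\beta_0)=v\cdot q-\beta_0|v|\le s|v|. \tag{16}$$

Summing gives $\Phi(n^M)\le s|n^M|$. Since $Q_j\ge\beta_0$, the function $\Phi$ is nondecreasing. Any plan reaching $e^d$ therefore has length at least $\max\{\Phi(e^d)/s,|e^d|\}$.

**Upper bound.** Fix $d\in\mathcal D(p)$ with $e^d\ne0$, as the other case is trivial. Vectors in this paragraph have candidate coordinates only. Let $z_*=z(e^d)$, and for $0<z\le z_*$ define

$$n_j(z)=e^d_j\,\frac{\mathrm{kl}(p_j,Q_j(z_*))}{\mathrm{kl}(p_j,Q_j(z))}.$$

This smooth curve increases from $0$ to $e^d$. By (15) and differentiation,

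$$\sum_jn_j\,\mathrm{kl}(p_j,Q_j)=1,\qquad n_j'=n_j\,\partial_2\mathrm{kl}(p_j,Q_j).$$

If $\sum_jn_j\mathrm{kl}(p_j,q_j)\le1$, convexity of $\mathrm{kl}(p_j,\cdot)$ gives $1\ge1+n'\cdot(q-Q)$. That is,

$$n'\cdot q\le n'\cdot Q. \tag{17}$$

Build a plan as follows. First step to $n(z_1)$, for a small $z_1>0$, with baseline mass $|n(z_1)|/s$. Then follow the curve along a mesh of width $h$ on $[z_1,z_*]$. By (17), each step satisfies (6) after adding baseline mass

$$\frac hs\big(n'\cdot Q-\beta|n'|\big)_++o(h),$$

where the error is uniform on $[z_1,z_*]$. Letting $h\to0$ and then $z_1\to0$ yields

$$T^*(p)\le\int_0^{z_*}\max\Big\{|n'|,\ \frac1s\sum_jn_j'(Q_j-\beta_0)\Big\}\,dz. \tag{18}$$

The first entry of the maximum integrates to $|e^d|$. Integration by parts gives

$$\int_0^{z_*}\sum_jn_j'(Q_j-\beta_0)\,dz=\sum_je^d_j\big(Q_j(z_*)-\beta_0\big)+z_*=\Phi(e^d).$$

Both entries are nonnegative, so $T^*(p)\le|e^d|+\Phi(e^d)/s$. This proves the factor-two statement.

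Suppose now that no candidate risk lies in $(\theta,\beta)$. Every candidate with $u_j>u_d$ then has $p_j\ge\beta$. Apply (17) to $q=p$, with $q_d$ changed to $\beta$ if $d\ne0$. This is allowed because $n_d\,\mathrm{kl}(p_d,\beta)\le1$. We obtain $n'\cdot Q\ge\beta|n'|$, so the second entry in (18) always attains the maximum. Hence $T^*(p)\le\Phi(e^d)/s$, which proves (7). □

### A.7 Proof of Corollary 5.3

Here $\mathcal D(p)=\{0\}$, each candidate entry of $e^0$ equals $n_*$, and all $Q_j$ coincide. By (15), a vector with total candidate count $n$ has $\Phi$-value $sn+F(n)$. Theorem 5.2 gives the formula for $T^*(p)$.

For a policy-wise family, repeat the proof of Theorem 5.1(a), letting $\sigma_q$ also trigger when the procedure continues with $U_{t+1,j}<q_j$ for some $j$. Now $\mathbb P_q(\sigma_q<\infty)\le2\delta$, and (13) holds as before.

Suppose $q\in\mathcal P$ satisfies $n_j^{t-1}\mathrm{kl}(p_j,q_j)\le1$ for each $j$ separately. Apply (13) to the grid point that agrees with $\tilde q$ in coordinate $j$ and with $p$ elsewhere. This gives $U_{t,j}\ge\tilde q_j$ for every $j$, and hence $w_t\cdot\tilde q\le\beta$. The sequence $(n^t)$ therefore satisfies the inequality in (6) for all such $q$.

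Take $q_0=\beta_0$ and $q_j=Q_j(z(n_j^{t-1}\mathbf 1_j))$. As in (16), the function $\sum_{j\ge1}\Phi(n_j\mathbf 1_j)$ increases by at most $s|v|$ in a step $v$. Its final value is at least $K(sn_*+F(n_*))$, which gives the stated lower bound.

Finally, $\mathrm{kl}(\beta,\beta+x)\sim x^2/[2\beta(1-\beta)]$ as $x\to0$. Thus $F(n)\sim\sqrt{8\beta(1-\beta)n}$ as $n\to\infty$. As $s\to0$, the ratio tends to $KF(n_*)/F(Kn_*)$. As $\eta\to0$, we have $n_*\to\infty$, and this expression tends to $\sqrt K$. □
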